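# Efficient Estimation of the Optimal Resource-Constrained Value at Almost Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

When at most a proportion $\kappa$ of a population can be treated, the optimal rule treats those with the largest conditional average treatment effects. Existing guarantees for efficient estimation of its value, when based on mean-square error and a density condition, require this effect to be learned faster than $n^{-3/8}$. We show that at almost every binding budget the rate $\epsilon_n$ need only satisfy $\sum_k 2^{k/2}\epsilon_{2^k}^2<\infty$, which allows $n^{-1/4}$ up to a logarithmic factor. Every function class with a finite uniform entropy integral can be learned at such a rate. We also determine how many budgets can be exceptional. For a rate $n^{-r}$ with $1/4<r<3/8$, their Hausdorff dimension is $3-8r$ in the worst case. These statements follow from one series test, valid for errors in any $L^p$ with $2\le p<\infty$. If the series converges, a cross-fitted estimator is efficient outside a null set of budgets. If it diverges, there is a randomized trial model in which every estimator fails to be root-$n$ consistent, at a single distribution, on a set of budgets of positive measure.

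# 1 Introduction

Consider a binary treatment that can be given to at most a proportion $\kappa$ of a population. The mean outcome is maximized by ranking individuals according to their conditional average treatment effect, or blip function, and treating from the top until either the budget or the benefit runs out. The resulting mean outcome is the optimal resource-constrained (R-C) value.

Luedtke and van der Laan (2015), hereafter LvdL, derived the canonical gradient of this parameter. Their Theorem 4 gives conditions under which a targeted estimator is asymptotically linear and efficient. One condition is that the regret of the estimated rule be $o_P(n^{-1/2})$. When the blip has a density at the treatment threshold, they verify this provided the estimated blip minus the estimated threshold converges at rate $o_P(n^{-3/8})$ in $L^2$, or at rate $o_P(n^{-1/4})$ in supremum norm. Many flexible learners come with neither guarantee.

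Later work has broadened the problem and kept requirements of this kind. Qiu, Carone and Luedtke (2022) allow random treatment costs, and Kallus (2023) studies the closely related conditional value at risk of the blip. Levis, Ben-Michael and Kennedy (2024) constrain the proportion contacted and use supremum-norm rates. For $L^p$ error, the standard comparison inequality (Audibert and Tsybakov, 2007, Lemma 5.2) leads to the requirement $o_P(n^{-(p+1)/(4p)})$. For the unconstrained value, the softmax estimator of Whitehouse et al. (2026) allows ties, but under a bounded density it too requires $o_P(n^{-3/8})$ in $L^2$. Evaluating a fitted ranking, as in Sverdrup et al. (2023), avoids the requirement by changing the target.

LvdL remark that a binding constraint should make regularity conditions more plausible, because it places the threshold at an arbitrary point. We show that this arbitrariness also lowers the required rate, from $n^{-3/8}$ to essentially $n^{-1/4}$, at all but a null set of budgets. Our main result bounds the Hausdorff measure of the exceptional set through a series test. A converse shows that no estimator can do better. To our knowledge, both results are new.

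Several ingredients come from earlier work. Squared error is an integral of classification regrets over thresholds (Schervish, 1989). Averaging over thresholds is also known to help in ranking problems and for integrated summaries (Clémençon, Lugosi and Vayatis, 2008; Feng et al., 2026), whereas our conclusions concern individual budgets. The series test is modelled on the theorems of Khintchine and Jarník in Diophantine approximation, and the converse uses the mass transference principle from that field. Lower bounds given only a learner's error rate were developed by Balakrishnan, Kennedy and Wasserman (2023), and lower bounds at a fixed distribution by Ritov and Bickel (1990).

Section 2 defines the parameter, Section 3 the estimator, and Section 4 the canonical gradient. Section 5 gives the main theorem and discusses its conditions. Section 6 gives the converse, and Section 7 discusses limitations. Proofs are in the appendix.

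# 2 The optimal R-C value and regular budgets

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with Euclidean covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. The model is nonparametric, except that the treatment mechanism $g_0(a|w)=P_0(A=a\mid W=w)$ may be restricted. We write $Pf=\int f\,dP$, and $\|\cdot\|_p$ is the $L^p(P_0)$ norm.

Let $V$ be a function of $W$. A rule $d$ assigns a treatment probability $d(V)\in[0,1]$. Define

$$\bar Q_0(a,w)=E[Y\mid A=a,W=w],\qquad b_0(V)=E[\bar Q_0(1,W)-\bar Q_0(0,W)\mid V].$$

For $\kappa\in(0,1)$, the optimal R-C value is

$$\Psi_\kappa(P_0)=E\bar Q_0(0,W)+\max\{P_0(db_0):P_0d\le\kappa\}.$$

Let $S_0(t)=P_0(b_0>t)$, $q_0(u)=\inf\{t:S_0(t)\le u\}$ and $\tau_\kappa=\max\{q_0(\kappa),0\}$. An optimal rule treats when $b_0>\tau_\kappa$ and, if $\tau_\kappa>0$, spends any remaining budget on $\{b_0=\tau_\kappa\}$ (LvdL, Theorem 2). Therefore

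$$\Psi_\kappa(P_0)-E\bar Q_0(0,W)=\kappa\tau_\kappa+P_0(b_0-\tau_\kappa)_+=\int_0^\kappa q_0(u)_+\,du.\tag{1}$$

A budget is *binding* if $\tau_\kappa>0$, that is, if $\kappa<S_0(0)$. For $L\ge1$, call it *$L$-regular* if $\tau_\kappa\ge1/L$ and

$$\frac xL\le S_0(\tau_\kappa-x)-\kappa\le Lx,\qquad \frac xL\le\kappa-S_0(\tau_\kappa+x)\le Lx\qquad(0<x\le1/L).\tag{2}$$

Call it *regular* if it is $L$-regular for some $L$. At an $L$-regular budget, for all $t\in\mathbb R$ and $x\ge0$,

$$|S_0(t)-\kappa|\le L|t-\tau_\kappa|,\qquad P_0(|b_0-\tau_\kappa|\le x)\le2Lx.\tag{3}$$

A binding budget is regular whenever $S_0$ has a finite negative derivative at $\tau_\kappa$, which is condition C2) of LvdL. If the law of $b_0(V)$ is absolutely continuous on $(0,\infty)$, then almost every binding budget is regular. Indeed, $q_0$ maps the uniform distribution to that law, and $-S_0'$ is finite and positive on $(0,\infty)$ outside a null set of that law. The density need not be bounded or continuous, and an atom at zero is allowed.

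# 3 Estimating the optimal R-C value

We use a cross-fitted one-step version of the LvdL estimator. Let $b_m$ denote the output of any blip learner trained on $m$ observations, with values in $[-1,1]$. Split the data into folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each fold, with empirical distribution $\mathbb P$, proceed as follows.

1. From the other fold, obtain estimates $\hat Q\in[0,1]$ of $\bar Q_0$ and $\hat g$ of $g_0$.
2. From $m$ observations of the other fold, obtain $\hat b=b_m$, where $m$ is the power of two in $(n/4,n/2]$.
3. Set $\hat\tau=\max\{0,\inf\{t:\mathbb P(\hat b>t)\le\kappa\}\}$.
4. Set $\hat d=I(\hat b>\hat\tau)+\pi I(\hat b=\hat\tau)$. Take $\pi=0$ if $\hat\tau=0$, and otherwise choose $\pi\in[0,1]$ so that $\mathbb P\hat d=\kappa$.
5. Compute $\mathbb P(\hat\Gamma_0+\hat d\hat\Gamma)$, where $\hat\Gamma=\hat\Gamma_1-\hat\Gamma_0$ and
$$\hat\Gamma_a=\hat Q(a,W)+\frac{I(A=a)}{\hat g(a|W)}\{Y-\hat Q(a,W)\}.$$
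6. Compute the variance of $\hat\Gamma_0+\hat d(\hat\Gamma-\hat\tau)$ under $\mathbb P$.

Let $\hat\Psi_\kappa$ and $\hat\sigma_\kappa^2$ be the averages of the results of steps 5 and 6, weighted by fold size. The rounding in step 2 means that the learner matters only along a geometric sequence of sample sizes.

# 4 Canonical gradient at a regular budget

Define $\Gamma_0,\Gamma_1,\Gamma$ as in step 5, using $\bar Q_0$ and $g_0$. For a regular budget put

$$d_\kappa=I(b_0>\tau_\kappa),\qquad D_\kappa=\Gamma_0+d_\kappa(\Gamma-\tau_\kappa)+\kappa\tau_\kappa-\Psi_\kappa(P_0),\qquad\sigma_\kappa^2=P_0D_\kappa^2.$$

**Theorem 1.** *If $\kappa$ is regular, then $\Psi_\kappa$ is pathwise differentiable at $P_0$, and its canonical gradient is $D_\kappa$.*

This gradient is due to LvdL (Theorem 3). We include a short proof because we do not assume their conditions C3) and C4), which require continuity of $S_0$ on a neighborhood of the threshold.

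# 5 Results about the estimator

## 5.1 Inference for $\Psi_\kappa(P_0)$

We use three conditions.

A1) For some $\delta>0$, both $g_0(1|W)$ and $\hat g(1|W)$ lie in $[\delta,1-\delta]$.

A2) In each fold, $\|\hat Q-\bar Q_0\|_2+\|\hat g-g_0\|_2=o_P(1)$ and $\|\hat Q-\bar Q_0\|_2\|\hat g-g_0\|_2=o_P(n^{-1/2})$.

A3) For some $p\in[2,\infty)$ and positive numbers $\epsilon_m$, $\|b_m-b_0\|_p=O_P(\epsilon_m)$.

The conclusion we seek is

$$\hat\Psi_\kappa-\Psi_\kappa(P_0)=\frac1n\sum_{i=1}^nD_\kappa(O_i)+o_P(n^{-1/2}),\qquad\hat\sigma_\kappa^2=\sigma_\kappa^2+o_P(1).\tag{4}$$

By Theorem 1, (4) makes $\hat\Psi_\kappa$ a regular, asymptotically linear and efficient estimator (Bickel et al., 1993, Section 3.3). If $\sigma_\kappa>0$, the interval $\mathrm{CI}_\kappa=\hat\Psi_\kappa\pm z_{1-\alpha/2}\hat\sigma_\kappa/\sqrt n$ then has limiting coverage $1-\alpha$.

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure, so that $\mathcal H^1$ is Lebesgue measure. Define

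$$\Sigma(s)=\sum_{k\ge1}2^{k(p+1-s)/4}\,\epsilon_{2^k}^{\,p}.$$

**Theorem 2** (Efficiency outside a small set of budgets). *Suppose A1) through A3). Let $\mathcal N$ be the nonrandom set of regular budgets at which (4) fails.*

*i) If $s\in(0,1]$ and $\Sigma(s)<\infty$, then $\mathcal H^s(\mathcal N)=0$.*

*ii) If $\epsilon_n=o(n^{-(p+1)/(4p)})$, then $\mathcal N$ is empty.*

*In particular, suppose that the law of $b_0(V)$ is absolutely continuous on $(0,\infty)$ and that $\sum_k(2^{k/4}\epsilon_{2^k})^p<\infty$. Then (4) holds at almost every binding budget.*

Part ii) recovers the known rate requirement, and part i) is the improvement. If $\epsilon_n=n^{-r}$ with $1/4<r<(p+1)/(4p)$, it gives

$$\dim_H\mathcal N\le p+1-4pr.\tag{5}$$

The set $\mathcal N$ depends on $P_0$. The next result is uniform over distributions and needs no summability.

**Theorem 3** (Uniform coverage at most budgets). *Suppose that A1), A2) and $\|b_m-b_0\|_2=o_P(m^{-1/4})$ hold uniformly over $P_0\in\mathcal M$. Let $\mathcal K_L(P_0)$ be the set of $L$-regular budgets with $\sigma_\kappa\ge1/L$. Then, for every $L$,*

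$$\sup_{P_0\in\mathcal M}\int_{\mathcal K_L(P_0)}\big|P_0^n\{\Psi_\kappa(P_0)\in\mathrm{CI}_\kappa\}-(1-\alpha)\big|\,d\kappa\longrightarrow0.$$

## 5.2 Discussion of the conditions of Theorem 2

**Conditions A1) and A2).** These are the usual conditions for cross-fitted estimation of an average treatment effect. If $g_0$ is known, A2) asks only that $\hat Q$ be consistent.

**Condition A3).** This replaces the regret part of condition C7) in LvdL. Nothing is assumed about $\hat\tau$ or $\hat d$. The reason a slower rate suffices is that the error at an individual affects only the thresholds lying between $\hat b(V)$ and $b_0(V)$. The exponent $3/8$ guards against all of the error concentrating near one threshold, and this cannot happen near many thresholds at once.

For example, least squares over functions of bounded sectional variation has $L^2$ rate $n^{-1/3}$, up to logarithms, in every fixed dimension (Bibaut and van der Laan, 2019). This rate misses $n^{-3/8}$. By Theorem 2 it yields efficiency at all regular budgets outside a set of dimension at most $1/3$.

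**The series condition.** For $p=2$, a familiar condition makes $\Sigma(1)$ finite. A uniformly bounded, pointwise measurable class $\mathcal F$ has a *finite uniform entropy integral* if

$$\int_0^1\sup_R\sqrt{\log N(u,\mathcal F,L^2(R))}\,du<\infty.$$

Here $N$ is the covering number and $R$ ranges over finitely supported distributions.

**Corollary 4.** *Suppose that $b_0$, $g_0(1|\cdot)$ and $\bar Q_0$ belong to known classes with finite uniform entropy integrals, with values in $[-1,1]$, $[\delta,1-\delta]$ and $[0,1]$ respectively. Then there are nuisance estimators for which (4) holds at almost every regular budget. If $g_0$ is known, the assumption on $\bar Q_0$ can be dropped.*

Thus the standard sufficient condition for a Donsker class is enough at almost every regular budget, with no separate assumption on rates or regret.

# 6 Results about arbitrary estimators

The series test cannot be improved by using a different estimator, even one that knows the model.

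**Theorem 5** (Necessity of the series condition). *Let $p\in[2,\infty)$ and $s\in(0,1]$. Let $\epsilon_n$ be nonincreasing, with*

$$2^{-1/2}<\liminf_n\epsilon_{2n}/\epsilon_n\le\limsup_n\epsilon_{2n}/\epsilon_n<1.\tag{6}$$

*If $\Sigma(s)=\infty$, there is a model $\mathcal M$ with the following properties.*

*i) Under every $P\in\mathcal M$, $V=W$ is uniform on $[0,1]$, $g_P\equiv1/2$, and $Y$ is binary. The blip $b_P(V)$ takes values in $[1/4,3/4]$ and has a continuous density there, bounded between $4/3$ and $4$. In particular, every budget is regular.*

*ii) Some learner satisfies $\sup_{P\in\mathcal M}E_P\|b_n-b_P\|_p=O(\epsilon_n)$, and A1) through A3) can be met throughout $\mathcal M$. If $p=2$, the class of blips has an $L^2$ net of radius $O(\epsilon_n)$ and log-cardinality $O(n\epsilon_n^2)$.*

*iii) For any jointly measurable estimators $T_n(\kappa;O_1,\dots,O_n)$, there is a $P\in\mathcal M$ for which the set*

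$$\big\{\kappa:\ \sqrt n\{T_n(\kappa)-\Psi_\kappa(P)\}\text{ is not bounded in probability under }P\big\}$$

*has positive $\mathcal H^s$ measure. If $s=1$, this set has Lebesgue measure one.*

Taking $s=p+1-4pr$ shows that (5) is attained. For $p=2$, Theorems 2 and 5 give the following picture.

| $L^2$ rate for the blip | Exceptional regular budgets, in the worst case |
|---|---|
| $o(n^{-3/8})$ | none |
| $n^{-r}$, $1/4<r<3/8$ | Hausdorff dimension exactly $3-8r$ |
| $n^{-1/4}(\log n)^{-a}$, $a>1/2$ | Lebesgue measure zero |
| $n^{-1/4}(\log n)^{-1/2}$ | Lebesgue measure one, for every estimator |

By the last row, $o_P(n^{-1/4})$ does not suffice for efficiency at almost every fixed budget. This is consistent with Theorem 3, because the small set of bad budgets can move with $n$.

The entropy condition is also sharp on a logarithmic scale. In a trial with known covariate distribution, Corollary 4 needs only the $L^2(P_0)$ entropy of the blip class, since the net in its proof can be fixed in advance. Entropy $O(u^{-2}\log^{-a}(1/u))$ therefore suffices when $a>2$. By ii), the model in the last row satisfies this bound with $a=2$.

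# 7 Discussion and future work

A binding constraint lowers the rate needed for efficient estimation of the optimal value to essentially $n^{-1/4}$ at almost every regular budget. The series $\Sigma(s)$ determines how large the exceptional set can be.

Theorem 2 i) does not certify a particular prespecified budget, and Theorem 5 shows that exceptions cannot be ruled out under these assumptions. We obtain no improvement for nonbinding budgets, which all share the threshold zero. Like Theorem 4 of LvdL, our results exclude an atom at the threshold. We have not studied finite-sample performance.

The model in Theorem 5 is built to be least favorable. It would be useful to find the exceptional dimension for specific classes such as Sobolev balls, and to treat several resources at once.

# Appendix: Proofs

## Proofs for Section 4

*Proof of Theorem 1.* For a distribution $P$, let $b_P$, $\tau_P$ and $d_P$ be its blip, threshold and optimal rule. Define

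$$\ell_P(d,t)=E_P[\bar Q_P(0,W)+d(V)\{b_P(V)-t\}]+\kappa t.$$

By (1) and feasibility of $d_P$, we have $\ell_P(d,\tau_P)\le\Psi_\kappa(P)\le\ell_P(d_P,t)$ for every rule $d$ and every $t\ge0$.

The parameter does not depend on the treatment mechanism. It is therefore enough to consider paths $dP_z=(1+z\zeta_W)(1+z\zeta_Y)\,dP_0$ with bounded scores satisfying $E\zeta_W(W)=0$ and $E[\zeta_Y(O)\mid A,W]=0$. The two inequalities give

$$(\ell_{P_z}-\ell_{P_0})(d_\kappa,\tau_{P_z})\le\Psi_\kappa(P_z)-\Psi_\kappa(P_0)\le(\ell_{P_z}-\ell_{P_0})(d_{P_z},\tau_\kappa).$$

Since $g_0$ is unchanged along the path, $\ell_{P_z}(d,t)=P_z\{\Gamma_0+d(\Gamma-t)\}+\kappa t$. Hence, uniformly in $d$ and $t\in[0,1]$,

$$(\ell_{P_z}-\ell_{P_0})(d,t)=zP_0[\{\Gamma_0+d(\Gamma-t)\}(\zeta_W+\zeta_Y)]+O(z^2).$$

Both $b_{P_z}-b_0$ and $dP_z/dP_0-1$ are uniformly $O(z)$. By (2), $\tau_{P_z}\to\tau_\kappa$, and then $d_{P_z}\to d_\kappa$ almost surely by (3). Both bounds therefore equal $zP_0[D_\kappa(\zeta_W+\zeta_Y)]+o(z)$.

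Finally, $D_\kappa$ is a mean-zero function of $W$ plus a function with conditional mean zero given $(A,W)$. It lies in the closed span of these scores, so it is the canonical gradient. □

## Proofs for Section 5

For a function $b$ of $V$, define a measure on $\mathbb R$ by

$$\nu_b(dy)=P_0\big[|b_0-y|^{p-1}I(y\text{ lies strictly between }b\text{ and }b_0)\big]\,dy.$$

Fubini's theorem gives

$$\nu_b(\mathbb R)=\|b-b_0\|_p^p/p.\tag{A.1}$$

The following lemma shows that only the mass near the threshold matters.

**Lemma A.1.** *Suppose A1) and A2). Let $\kappa$ be $L$-regular, $\tau=\tau_\kappa$ and $h=n^{-1/4}$. If in each fold*

$$\nu_{\hat b}[\tau-h,\tau+h]=o_P(h^{p+1}),\tag{A.2}$$

*then (4) holds. This remains true when $P_0$ and $\kappa$ vary with $n$, with $L$ and $\delta$ fixed.*

*Proof.* Work in one fold. Fix $\eta\in(0,1/3)$ and put $x=\eta h$.

**Step 1: Crossings near the threshold are rare.** For $[t,t+x]\subset[\tau-h,\tau+h]$, let

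$$B_t=\{b_0\le t,\ \hat b\ge t+x\}\cup\{\hat b\le t,\ b_0\ge t+x\}.$$

On $B_t$, every $y\in(t,t+x)$ lies strictly between $\hat b$ and $b_0$, and $\rho=|b_0-t-x/2|$ is at least $x/2$. By Jensen's inequality and the triangle inequality,

$$\int_t^{t+x}|b_0-y|^{p-1}dy\ge x\rho^{p-1}\ge x(x/2)^{p-2}\rho,\qquad|b_0-\tau|+h\le\rho+2h\le(1+4/\eta)\rho.$$

Consequently,

$$P_0[(|b_0-\tau|+h)I_{B_t}]\le C_{\eta,p}\,h^{1-p}\,\nu_{\hat b}[\tau-h,\tau+h]=o_P(h^2).\tag{A.3}$$

In particular, $P_0(B_t)=o_P(h)$.

**Step 2: The threshold.** By (2) and Step 1,

$$P_0(\hat b\ge\tau+2x)\le S_0(\tau+x)+P_0(B_{\tau+x})\le\kappa-x/L+o_P(h),$$

$$P_0(\hat b>\tau-2x)\ge S_0(\tau-x)-P_0(B_{\tau-2x})\ge\kappa+x/L-o_P(h).$$

Since $\hat b$ is independent of the fold, replacing $P_0$ by $\mathbb P$ on the left changes each probability by $O_P(n^{-1/2})=o_P(h)$. With probability tending to one, therefore, $|\hat\tau-\tau|<2x$, $\hat\tau>0$ and $\mathbb P\hat d=\kappa$. We work on this event.

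**Step 3: The rule.** Let $\mathcal D$ consist of the rules $I(\hat b>t)$ and $I(\hat b\ge t)$ with $|t-\tau|<2x$. Each agrees with $d_\kappa$ outside

$$B=\{|b_0-\tau|\le3x\}\cup B_{\tau+2x}\cup B_{\tau-3x}.$$

So does $\hat d$, which is a convex combination of two members of $\mathcal D$. By (3) and (A.3), $P_0(B)=o_P(1)$ and

$$P_0\big[|\hat d-d_\kappa|\,|b_0-\tau|\big]\le18L\eta^2h^2+o_P(h^2).$$

The left side does not depend on $\eta$, which was arbitrary. It is thus $o_P(n^{-1/2})$.

**Step 4: The expansion.** Put $\xi=\Gamma_0+d_\kappa(\Gamma-\tau)$ and $\hat\xi=\hat\Gamma_0+\hat d(\hat\Gamma-\tau)$. The fold estimate is $\mathbb P\hat\xi+\kappa\tau$, while $\Psi_\kappa(P_0)=P_0\xi+\kappa\tau$. Their difference is

$$\mathbb PD_\kappa+P_0(\hat\xi-\xi)+(\mathbb P-P_0)(\hat\xi-\xi).$$

Holding the training fold fixed,

$$E[\hat\Gamma_a-\Gamma_a\mid W]=\Big(1-\frac{g_0(a|W)}{\hat g(a|W)}\Big)(\hat Q-\bar Q_0)(a,W).$$

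By A1), A2) and Step 3,

$$|P_0(\hat\xi-\xi)|\le C\|\hat Q-\bar Q_0\|_2\|\hat g-g_0\|_2+P_0\big[|\hat d-d_\kappa|\,|b_0-\tau|\big]=o_P(n^{-1/2}).$$

For the empirical process term, write

$$\hat\xi-\xi=\{\hat\Gamma_0-\Gamma_0+d_\kappa(\hat\Gamma-\Gamma)\}+(\hat d-d_\kappa)(\hat\Gamma-\tau).\tag{A.4}$$

Condition on the training fold. The term in braces is then fixed and has $L^2$ norm $o_P(1)$, so it contributes $o_P(n^{-1/2})$ by Chebyshev's inequality.

The class $\{(d-d_\kappa)(\hat\Gamma-\tau):d\in\mathcal D\}$ is VC-subgraph with universally bounded index, because the rules are nested. It has envelope $CI_B$. For such a class, the expected supremum of $\sqrt n|\mathbb P-P_0|$ is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). That norm is $o_P(1)$, so the second term of (A.4) also contributes $o_P(n^{-1/2})$. Averaging over folds gives the expansion in (4).

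Finally, (A.4) and the conditional Markov inequality give $\mathbb P|\hat\xi-\xi|=o_P(1)$. Since $\hat\tau-\tau=o_P(1)$ and all the functions are bounded, $\hat\sigma_\kappa^2-\sigma_\kappa^2=o_P(1)$.

All constants above depend only on $\eta,p,L$ and $\delta$, which proves the last assertion. □

*Proof of Theorem 2.* Part ii) follows from (A.1) and Lemma A.1.

For i), let $h_k=2^{-k/4}$. For integers $M\ge1$, define the nonrandom measures and sets

$$\bar\nu_{k,M}=E\big[\nu_{b_{2^k}}I(\|b_{2^k}-b_0\|_p\le M\epsilon_{2^k})\big],\qquad X_{k,M}=\{t:\bar\nu_{k,M}[t-h_k,t+h_k]>h_k^{p+1}/M\}.$$

By (A.1), $\bar\nu_{k,M}$ has mass at most $M^p\epsilon_{2^k}^p$. Points of $X_{k,M}$ that are pairwise more than $2h_k$ apart have disjoint windows, so there are at most $M^{p+1}\epsilon_{2^k}^ph_k^{-p-1}$ of them. A maximal such family yields a cover of $X_{k,M}$ by that many intervals of length $4h_k$.

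For every $K$, the covers with $k\ge K$ together cover $\limsup_kX_{k,M}$. The sum of the $s$-th powers of their lengths is at most

$$4^sM^{p+1}\sum_{k\ge K}\epsilon_{2^k}^ph_k^{s-p-1},$$

which tends to zero because $\Sigma(s)<\infty$. Hence $X=\bigcup_M\limsup_kX_{k,M}$ is $\mathcal H^s$-null.

Let $t\notin X$. For every $M$, every $\eta>0$ and all large $k$, Markov's inequality gives

$$\Pr\{\nu_{b_{2^k}}[t-h_k,t+h_k]>\eta h_k^{p+1}\}\le\Pr\{\|b_{2^k}-b_0\|_p>M\epsilon_{2^k}\}+\frac1{M\eta}.$$

Letting $k\to\infty$ and then $M\to\infty$ shows, by A3), that the left side tends to zero. When $2^k\in(n/4,n/2]$, we have $h\le h_k\le\sqrt2h$. Thus (A.2) holds along all $n$ whenever $\tau_\kappa\notin X$.

By Lemma A.1, every $\kappa\in\mathcal N$ has $\tau_\kappa\in X$. By (3), $\kappa=S_0(\tau_\kappa)$, and $S_0$ is $L$-Lipschitz on the set of thresholds of $L$-regular budgets. So $\mathcal N$ is contained in a countable union of Lipschitz images of subsets of $X$, and $\mathcal H^s(\mathcal N)=0$. The final claim follows from the case $s=1$ and the last paragraph of Section 2. □

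*Proof of Theorem 3.* Take $p=2$ and $h_k=2^{-k/4}$. Choose $a_k\downarrow0$ such that $\Pr\{\|b_{2^k}-b_0\|_2>a_kh_k\}\to0$ uniformly over $\mathcal M$. The measure $E[\nu_{b_{2^k}}I(\|b_{2^k}-b_0\|_2\le a_kh_k)]$ has mass at most $a_k^2h_k^2$.

By the covering argument above, the points $t$ for which it gives $[t-h_k,t+h_k]$ mass greater than $a_kh_k^3$ have Lebesgue measure at most $4a_k$. By (3), the $L$-regular budgets with such thresholds have measure at most $4La_k$.

Take $2^k\in(n/4,n/2]$. Along any sequence of distributions in $\mathcal M$ and budgets in the remaining part of $\mathcal K_L$, Markov's inequality gives (A.2). By Lemma A.1 and the central limit theorem for bounded triangular arrays, coverage tends to $1-\alpha$ along that sequence. The integrand therefore tends to zero uniformly outside a set of measure at most $4La_k$. □

*Proof of Corollary 4.* Let $H(u)$ be one plus the sum of the three uniform log-covering numbers, with centers in the classes. Put $\epsilon_n=\inf\{u>0:H(u)\le nu^2\}$. Then $n\epsilon_n^2\ge1$ and $H(2\epsilon_n)\le4n\epsilon_n^2$. Also, $u<\epsilon_{2^k}$ implies $2^{k/2}<\sqrt{H(u)}/u$. Summing a geometric series gives

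$$\sum_k2^{k/2}\epsilon_{2^k}^2=\int_0^{\epsilon_1}2u\sum_{k:\,u<\epsilon_{2^k}}2^{k/2}\,du\le C\int_0^{\epsilon_1}\sqrt{H(u)}\,du<\infty.$$

By monotonicity, $\epsilon_n=o(n^{-1/4})$. By Theorem 2, it now suffices to estimate each function at $L^2$ rate $O_P(\epsilon_n)$.

Let $f_0\in\mathcal F$ be one of the three functions. On one third of the sample, form a minimal $2\epsilon_n$-net $\mathcal F_n$ of $\mathcal F$ in the empirical $L^2$ norm $\|\cdot\|_{\rm emp}$. Theorem 11.2 of Györfi et al. (2002) gives constants $c_1,c_2>0$ such that

$$\Pr\{\exists f\in\mathcal F:\|f-f_0\|_2>2\|f-f_0\|_{\rm emp}+u\}\le3\exp\{H(c_1u)-c_2nu^2\}.$$

Taking $u$ to be a large multiple of $\epsilon_n$ shows that $\min_{f\in\mathcal F_n}\|f-f_0\|_2=O_P(\epsilon_n)$.

On another third, run least squares over $\mathcal F_n$. For a bounded response with regression function $f_*$, Bernstein's inequality and a union bound give the standard bound

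$$\|\hat f-f_*\|_2^2=O_P\Big(\min_{f\in\mathcal F_n}\|f-f_*\|_2^2+\frac{1+\log|\mathcal F_n|}n\Big).$$

Hence $\|\hat f-f_0\|_2=O_P(\epsilon_n+\|f_*-f_0\|_2)$.

For $g_0$ and $\bar Q_0$, use the responses $A$ and $Y$, so that $f_*=f_0$. For $b_0$, use the response $(2A-1)Y/\tilde g(A|W)$, where $\tilde g$ is obtained by this same procedure from the last third. Then $\|f_*-b_0\|_2\le C\|\tilde g-g_0\|_2=O_P(\epsilon_n)$. If $g_0$ is known, take $\hat g=\tilde g=g_0$ and any universally consistent $\hat Q$, such as a nearest-neighbor estimator. □

## Proofs for Section 6

We use three published facts.

* **Mass transference** (Beresnevich and Velani, 2006). Let $0<s\le1$, and let $I_i\subset[0,1]$ be intervals with radii $\rho_i\to0$. If almost every point of $[0,1]$ lies in infinitely many of the concentric intervals with radii $\rho_i^s$, then $\mathcal H^s(\limsup I_i)=\mathcal H^s([0,1])$.
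* **Subsets of finite measure** (Davies, 1952). A Borel subset of $\mathbb R$ with positive $\mathcal H^s$ measure has a compact subset with finite positive $\mathcal H^s$ measure.
* **Martingale coupling** (Strassen, 1965). Let $q,\tilde q$ be bounded and nonincreasing on $[0,1]$, with $\int_0^uq\le\int_0^u\tilde q$ for all $u$ and equality at $u=1$. For independent uniform variables $U,Z$, there is a Borel map $G$ such that $G(q(U),Z)$ has the law of $\tilde q(U)$ and $E\,G(x,Z)=x$.

*Proof of Theorem 5.* We first construct a family of value curves and then realize them by distributions that are hard to distinguish.

**Step 1: The exceptional budgets.** Put

$$w_{j,k}=2^{j-k/4},\qquad M_{j,k}=\lfloor\epsilon_{2^k}^p/w_{j,k}^{p+1}\rfloor.$$

Since $\Sigma(s)=\infty$ and $\sum_kw_{j,k}^s<\infty$, we have $\sum_kM_{j,k}w_{j,k}^s=\infty$ for each $j$.

For $j=1,2,\dots$ in turn, construct generation $j$ as follows. Choose $k_j$ larger than every index $k$ used so far, and so large that $2w_{j,k_j}^s\le2^{-j}$. Starting at zero, lay end to end $M_{j,k}$ intervals of length $2w_{j,k}^s$, for $k=k_j,k_j+1,\dots$. Stop before the first interval that would extend beyond one. These finitely many *tiles* have length at most $2^{-j}$ and cover $[0,1-2^{-j}]$.

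Call $k$ a *level* if it contributes a tile. Each level belongs to one generation $j(k)$, and $j(k)\to\infty$. Write $w_k=w_{j(k),k}$. The *core* of a level-$k$ tile is the concentric interval of radius $w_k/2$. Let $\mathcal E$ be the set of points that lie in infinitely many cores.

The concentric interval of radius $(w_k/2)^s$ fills at least half of its tile. By the reverse Fatou lemma, applied over generations, the limsup of these intervals fills at least half of every subinterval of $[0,1]$. It therefore has full measure by the Lebesgue density theorem. Mass transference gives $\mathcal H^s(\mathcal E)>0$. If $s=1$, $\mathcal E$ has Lebesgue measure one.

**Step 2: The value curves.** Fix a smooth $\phi:\mathbb R\to[0,1]$, compactly supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $c=1/(4\|\phi''\|_\infty)$. For each level $k$, set

$$F_k(u)=c\,2^{-j(k)}w_k^2\sum_x\phi\{(u-x)/w_k\},\qquad v_k=\int_0^1F_k,$$

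where $x$ ranges over the centers of the level-$k$ tiles. Set $F_k=0$ for other $k$. Then

$$c\,2^{-3k/4}\le v_k\le c\,\epsilon_{2^k}^pw_k^{2-p}\quad\text{for every level }k,\tag{A.5}$$

$$\limsup_k2^{k/2}F_k(\kappa)=\infty\quad\text{for every }\kappa\in\mathcal E.\tag{A.6}$$

Each bump lies inside its tile, because $w_k\le w_k^s$. So generation $j$ contributes at most $2^{-j}/4$ to $\sum_k|F_k''|$ at any point. For a binary sequence $\omega$, define

$$\Lambda_\omega(u)=\frac{3u}4-\frac{u^2}4+\sum_k\omega_kF_k(u),\qquad q_\omega=\Lambda_\omega'.$$

The function $q_\omega$ decreases from $3/4$ to $1/4$ and has a continuous derivative with values in $[-3/4,-1/4]$. The same holds for $q_{\omega,k}$, defined by truncating the sum at $k$.

**Step 3: The distributions.** For each level let $N_k=\lceil4^k\exp(4\cdot2^kv_k)\rceil$. The lower bound in (A.5) gives

$$\log(2N_k)\le C2^kv_k.\tag{A.7}$$

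From the binary digits of a uniform $W$, extract independent uniform variables $Z_0$ and $Z_{k,l}$, $1\le l\le N_k$. Let $\mathcal G_k$ be generated by $Z_0$ and all $Z_{i,l}$ with $i\le k$. The parameter $\theta$ specifies a bit $\omega_k$ and an index $l_k\le N_k$ at each level.

Set $b_{\theta,0}=3/4-Z_0/2$. If $k$ is not a level or $\omega_k=0$, set $b_{\theta,k}=b_{\theta,k-1}$. Otherwise set

$$b_{\theta,k}=G(b_{\theta,k-1},Z_{k,l_k}),$$

where $G$ is a martingale coupling from $q_{\omega,k-1}$ to $q_{\omega,k}$, chosen to depend only on the bits up to $k$. It exists because $F_k\ge0$ and $F_k(0)=F_k(1)=0$.

This defines a bounded $(\mathcal G_k)$-martingale. Its limit $b_\theta$ has the law of $q_\omega(U)$ for uniform $U$, and can be taken jointly measurable in $(\theta,W)$. Under $P_\theta$, let $A$ be a fair coin independent of $W$, and let $Y\mid A,W\sim\mathrm{Bernoulli}(Ab_\theta(W))$. Put $\mathcal M=\{P_\theta\}$. Property i) holds, and (1) gives

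$$\Psi_\kappa(P_\theta)=\Lambda_\omega(\kappa).$$

We next bound $\Delta_k=b_{\theta,k}-b_{\theta,k-1}$ when $\omega_k=1$. The martingale property and integration by parts give

$$\|\Delta_k\|_2^2=\int(q_{\omega,k}^2-q_{\omega,k-1}^2)=-\int(q_{\omega,k}'+q_{\omega,k-1}')F_k\in[v_k/2,\,3v_k/2].\tag{A.8}$$

If $F_k(u)=0$, then also $F_k'(u)=0$. For $t=q_{\omega,k}(u)=q_{\omega,k-1}(u)$ it follows that

$$E(b_{\theta,k}-t)_+=E(b_{\theta,k-1}-t)_+=E[(b_{\theta,k}-t)I(b_{\theta,k-1}>t)].$$

Hence, almost surely, $t$ does not lie strictly between $b_{\theta,k-1}$ and $b_{\theta,k}$. There is a finite set of zeros of $F_k$ that contains $0$ and $1$ and has gaps at most $4w_k$. Thus $|\Delta_k|\le3w_k$ almost surely. Together with (A.5) and (A.8), this gives $\|\Delta_k\|_p\le C\epsilon_{2^k}$. By (6),

$$\sup_\theta\|b_\theta-b_{\theta,k}\|_p\le C\epsilon_{2^k}.\tag{A.9}$$

**Step 4: The blip can be learned.** Process the levels with $2^k\le n/C_1$ in increasing order, where $C_1$ is a large constant. Given the earlier choices, there are $N_k+1$ candidates for $b_{\theta,k}$. Select one by least squares with response $2AY$.

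Suppose the earlier choices are correct. Increments with different indices $l$ are conditionally independent and centered given $\mathcal G_{k-1}$. By (A.8), each wrong candidate $f$ therefore has $\|f-b_{\theta,k}\|_2^2\ge v_k/2$.

Since $E[2AY\mid\mathcal G_k]=b_{\theta,k}$, the excess squared loss of $f$ has mean $\|f-b_{\theta,k}\|_2^2$. It is bounded, and its variance is at most a constant times its mean. By Bernstein's inequality, the probability that the first mistake occurs at level $k$ is at most

$$N_ke^{-c_3nv_k}\le e^{-c_3nv_k/2}\le e^{-c_4n^{1/4}}.$$

The first inequality uses (A.7) with $C_1$ large, and the second uses (A.5).

A union bound over at most $\log_2n$ levels, together with (A.9) and (6), gives $\sup_\theta E\|b_n-b_\theta\|_p=O(\epsilon_n)$. Taking $\hat g=1/2$ and $\hat Q(a,w)=a\hat b(w)$ verifies A1) and A2).

If $p=2$, the functions $b_{\theta,k}$ form a $C\epsilon_{2^k}$-net by (A.9). By (A.5), (A.7) and (6), its log-cardinality is at most $C\sum_{i\le k}2^i\epsilon_{2^i}^2=O(2^k\epsilon_{2^k}^2)$. This proves ii).

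**Step 5: Level $k$ cannot be detected with $2^k$ observations.** We use the chi-squared method for mixtures (Ingster and Suslina, 2003). Let $P_{\theta,k}$ be the distribution with blip $b_{\theta,k}$. Fix the coordinates below level $k$ and let $\omega_k=1$. Let $R_l$ and $\Delta_{k,l}$ denote $dP_{\theta,k}/dP_{\theta,k-1}$ and $\Delta_k$ when $l_k=l$. Then

$$P_{\theta,k-1}(R_lR_{l'})=1+\frac12E\frac{\Delta_{k,l}\Delta_{k,l'}}{b_{\theta,k-1}(1-b_{\theta,k-1})}.$$

This equals one if $l\ne l'$. If $l=l'$, it is at most $1+4v_k$ by (A.8). For $n\le2^k$, therefore,

$$\chi^2\Big(\frac1{N_k}\sum_{l_k}P_{\theta,k}^n,\ P_{\theta,k-1}^n\Big)\le\frac{e^{4nv_k}}{N_k}\le4^{-k}.$$

The total variation distance is then at most $2^{-k-1}$. It is zero if $\omega_k=0$.

Apply this bound at every level $i\ge k$ and sum, using convexity of total variation, and (A.9) to pass to the limit. For fixed $\omega$, fixed $(l_i)_{i<k}$ and $n=2^k$, we obtain

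$$\mathrm{TV}\big(E_{(l_i)_{i\ge k}}P_\theta^n,\ P_{\theta,k-1}^n\big)\le2^{-k},\tag{A.10}$$

where the average is over independent uniform indices.

**Step 6: Failure at a single distribution.** Let $\Pi$ make all bits and indices independent and uniform. Fix $\kappa\in\mathcal E$. Let $\mathcal T_\kappa$ be the set of $\theta$ for which $\sqrt n\{T_n(\kappa)-\Lambda_\omega(\kappa)\}$ is bounded in probability under $P_\theta$. For a level $k$ and $n=2^k$, put

$$\pi_k(\theta)=P_\theta^n\{|T_n(\kappa)-\Lambda_\omega(\kappa)|<F_k(\kappa)/2\}.$$

Flipping $\omega_k$ moves $\Lambda_\omega(\kappa)$ by $F_k(\kappa)$, so the two corresponding events are disjoint. It leaves $P_{\theta,k-1}$ unchanged. By (A.10), for every $i<k$,

$$E_\Pi[\pi_k\mid\theta_{\le i}]\le\tfrac12+2^{-k}.$$

By (A.6), there is a sequence of levels along which $\pi_k(\theta)\to1$ for every $\theta\in\mathcal T_\kappa$. Fatou's lemma gives $\Pi(\mathcal T_\kappa\mid\theta_{\le i})\le1/2$ for every $i$. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of $\mathcal T_\kappa$. Hence $\Pi(\mathcal T_\kappa)=0$.

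If $s=1$, let $\lambda$ be Lebesgue measure on $\mathcal E$. Otherwise, let $\lambda$ be $\mathcal H^s$ restricted to a compact subset of $\mathcal E$ with finite positive measure. The set $\{(\theta,\kappa):\theta\in\mathcal T_\kappa\}$ is measurable, because boundedness in probability can be expressed through countably many jointly measurable probabilities. By Fubini's theorem, for $\Pi$-almost every $\theta$ we have $\theta\notin\mathcal T_\kappa$ for $\lambda$-almost every $\kappa$. Any such $P_\theta$ satisfies iii). □
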